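# Normalized SGD under Symmetric Noise: Quasi-Polynomial Lower Bounds and the Batch-Size Threshold in the Convex Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex problems whose gradient noise has a bounded $\alpha$-th moment, mini-batch Normalized SGD reaches accuracy $\varepsilon$ with batches of order $S=(\sigma R_0/\varepsilon)^{\alpha/(\alpha-1)}$. Chezhegov and Gorbunov (2026) proved this and showed that smaller constant batches fail. Their counterexample uses strongly skewed noise. We determine how far the batch size of the momentum-free method can be reduced when the noise is symmetric and may depend on the query point. Fix the problem parameters, let $\varepsilon\to0$, and use an even batch size $B\le S$ with the best constant step. We prove that the worst-case iteration complexity is polynomial in $1/\varepsilon$ if and only if $B\ge S\exp(-\mathcal O(\sqrt{\ln(1/\varepsilon)}))$. If $B\le S^{1-a}$ for a fixed $a>0$, the complexity is $\exp(\Theta(\ln^2(1/\varepsilon)))$. For $\alpha=2$, the same statements hold for Gaussian noise and batches of either parity. The hard instance has dimension $\mathcal O(\ln^2(1/\varepsilon))$ and noise of rank one. For the expected error, our lower bound covers every rule that selects the step size, and a batch size at most $B$, before drawing the batch. We also show that, for constant step and batch sizes, symmetry improves the known oracle complexity by at most logarithmic factors.

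## 1 Introduction

Normalized Stochastic Gradient Descent (Normalized SGD) moves a prescribed distance in the direction opposite to a mini-batch gradient. It tolerates heavy-tailed noise (Hübler et al., 2024), but its update is biased. If the noise is skewed, the average update may even increase the objective.

Chezhegov and Gorbunov (2026) measured the cost of this bias on $L$-smooth convex problems. Write

$$\kappa=\frac{LR_0^2}{\varepsilon},\qquad q=\frac{\alpha}{\alpha-1},\qquad S=\Big(\frac{\sigma R_0}{\varepsilon}\Big)^{q},$$

where $R_0$ is the initial distance to a solution and $\sigma^\alpha$ bounds the $\alpha$-th moment of the noise. They showed that $\tilde{\mathcal O}(\kappa)$ iterations with batches of order $S$ suffice, and that a constant batch size must be $\Omega(S)$. In comparison, clipped SGD needs $\tilde{\mathcal O}(\kappa+S)$ samples in total and no batching (Sadiev et al., 2023).

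In the stochastic counterexamples of Chezhegov and Gorbunov, all of the useful signal sits in a rare, large sample. It is natural to suspect that large batches are needed only because of this skew. Under symmetric noise, the average normalized update never points uphill. Symmetry, with a regularity condition near zero, also gives polynomial rates without batching for non-convex and strongly convex objectives (Jakovetić et al., 2023; Armacki et al., 2025a,b). We therefore ask how much of the batch size $S$ is still needed on general convex problems when the noise is symmetric.

**Our contribution.** Almost all of it is needed if the method is to run in polynomial time. We study the momentum-free method under symmetric noise whose law may depend on the query point. In the following summary, $L,R_0,\sigma,\alpha$ are fixed and $\varepsilon\to0$.

First, we prove that every even batch size $B\le S$, including $B=2$, gives high-probability convergence in $\exp(\mathcal O(\ln^2(1/\varepsilon)))$ iterations. No density assumption is needed.

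Second, and mainly, we show that this quasi-polynomial bound is attained whenever $B\le S^{1-a}$ with $a>0$ fixed. The noise is Gaussian for $\alpha=2$ and symmetric stable otherwise. The lower bound holds for the expected error under arbitrary step sizes chosen before each batch is drawn. It also holds for the best iterate under every constant step size.

Third, for constant steps and even batches, we locate the boundary of polynomial complexity at

$$B=S\cdot\exp\Big(-\Theta\big(\sqrt{\ln(1/\varepsilon)}\big)\Big).$$

With constant step and batch sizes, the optimal oracle complexity remains $\kappa S$ up to logarithms, for every $\alpha\in(1,2]$. Table 1 collects these results.

## 2 Preliminaries

**Notation.** We use the Euclidean norm and write $\hat v=v/\|v\|$, with $\hat 0=0$. The notation $\tilde{\mathcal O}$ suppresses polylogarithmic factors. For a batch size $B$, set

$$\rho_B=\Big(\frac SB\Big)^{1/q}=\frac{\sigma R_0}{\varepsilon B^{1/q}},\qquad \ell_B=\begin{cases}1,&\alpha=2,\\ \ln(eB),&\alpha<2.\end{cases}$$

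Thus $\rho_B$ compares the noise left after batching with the slope $\varepsilon/R_0$. A *standard $\beta$-stable* variable has characteristic function $e^{-|t|^\beta}$. For $\beta=2$ its law is $\mathcal N(0,2)$.

**Problem Setup.** We minimize $f:\mathbb R^d\to\mathbb R$, which has a minimizer $x^*$. We put $f^*=f(x^*)$ and $R_0=\|x_0-x^*\|$. A query at $x$ returns $\nabla f(x)+\xi$, where $\xi$ is a fresh sample from a law that depends only on $x$.

**Assumptions.** The first three assumptions are those of Chezhegov and Gorbunov (2026).

**Assumption 1.** *The objective $f$ is convex.*

**Assumption 2.** *The gradient of $f$ is $L$-Lipschitz.*

**Assumption 3.** *At every point, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^\alpha\le\sigma^\alpha$, where $\alpha\in(1,2]$.*

The fourth assumption excludes their stochastic counterexamples.

**Assumption 4.** *At every point, $\xi$ and $-\xi$ have the same law.*

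## 3 Related Works

**Normalized methods in the convex case.** Hazan et al. (2015) analyze mini-batch Normalized SGD and give a skewed example in which batches of size $0.2/\varepsilon$ fail. The closest work to ours is Chezhegov and Gorbunov (2026). Besides the results described above, they prove an $\Omega(\kappa(1+S))$ oracle lower bound for constant steps and non-decreasing batches. We use their noiseless lower bound in Theorem 3, and their bias estimate in Lemma 2(a).

**Nonlinear methods under symmetric noise.** The use of symmetry goes back to Polyak and Tsypkin (1979). It appears in analyses of sign updates (Bernstein et al., 2019), clipping (Chen et al., 2020), and general nonlinearities that include normalization (Jakovetić et al., 2023; Armacki et al., 2025a,b). These guarantees concern stationarity or strongly convex objectives, so they do not conflict with ours. On our instance the gradient can become extremely small while the function gap stays large. Puchkin et al. (2024) exploit symmetry on convex problems through a different estimator, based on medians.

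**Lower bounds for normalized and related methods.** Yang et al. (2023) and Hübler et al. (2024) prove algorithm-specific lower bounds for finding stationary points. Karimireddy et al. (2019) give convex counterexamples for sign descent, which Parshakova et al. (2026) extend to Muon on nonsmooth functions. As in Karimireddy et al., our proof finds a quantity that the method cannot usefully decrease.

**Tools.** The expected normalized gradient is the spatial distribution function of multivariate statistics, whose anisotropy is well known (Koltchinskii, 1997). The Fourier identity in our upper bound is classical (Schoenberg, 1938) and underlies the energy distance (Székely and Rizzo, 2013). To our knowledge, the logarithmic angle bound in Lemma 2 and the construction in Appendix C are new.

## 4 Main Results

We consider the following method.

> **Algorithm 1** Normalized SGD
>
> **Input:** starting point $x_0$
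>
> **for** $k=0,\dots,K-1$ **do**
>
> &emsp; Choose a step size $\gamma_k\ge0$ and a batch size $B_k\ge1$
>
> &emsp; Let $g_k$ be the average of $B_k$ oracle answers at $x_k$
>
> &emsp; $x_{k+1}=x_k-\gamma_k\hat g_k$
>
> **end for**

A rule for choosing $(\gamma_k,B_k)$ is *predictable* if the choice is made before batch $k$ is drawn. Such a rule may use the whole past, independent randomness, and even full knowledge of $f$.

### 4.1 High-probability convergence

**Theorem 1.** *Let Assumptions 1–4 hold, let $\kappa\ge2$ and $\delta\in(0,1)$, and let $B\le S$ be even. There are a constant step size $\gamma$ and a horizon*

$$K\le C\,\kappa\,\ln\kappa\,\ln\frac e\delta\cdot\rho_B^{\,C}\exp\big(C\ln^2\min\{\kappa,\rho_B\}\big),$$

*both depending only on $L,R_0,\sigma,\alpha,B,\varepsilon,\delta$, such that Algorithm 1 with $B_k\equiv B$ satisfies $\min_{k\le K}(f(x_k)-f^*)\le\varepsilon$ with probability at least $1-\delta$. Here $C$ is an absolute constant. If the noise is Gaussian, $B$ may also be odd.*

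*Key proof highlights.* For even $B$, the batch noise has a nonnegative characteristic function. Let $s$ be its scale and $g$ the true gradient. We deduce that the cosine of the angle between $g$ and the expected normalized gradient is at least of order $1/\sqrt{\ln(2+s/\|g\|)}$. The iterates may move away from $x^*$, but each doubling of the distance then forces a definite decrease of $\ln(f-f^*)$. A potential that combines the two logarithms controls the whole run. See Appendix B.

**Remark 1.** Parity matters for this argument. In one dimension, let the noise be $\pm\sigma$ with equal probabilities and let $B$ be odd. Wherever $|f'|<\sigma/B$, the normalized gradient is a fair sign, so the method has no drift.

### 4.2 Negative results

The squared logarithm in Theorem 1 cannot be avoided.

**Theorem 2** (Lower bound for predictable rules). *There are absolute constants $c,Q_0>0$ with the following property. Fix $L,R_0,\sigma,\alpha,\varepsilon$, an integer $B\ge1$, and a number $Q$ with*

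$$Q_0\le Q\le\min\{\kappa,\ \rho_B/\ell_B\}.$$

*There is an instance of dimension at most $\ln^2Q$ that satisfies Assumptions 1–4 and has rank-one symmetric stable noise, Gaussian if $\alpha=2$. On this instance, the following hold for every predictable rule with $B_k\le B$ and every horizon*

$$1\le K\le\kappa\exp(c\ln^2Q).$$

1. *Every stopping time $T\le K$ satisfies $\mathbb E[f(x_T)]-f^*\ge2\varepsilon$.*
2. *If $\gamma_k\le R_0$ for all $k$, then $\mathbb P\{\min_{k\le K}(f(x_k)-f^*)>\varepsilon\}\ge1/(\kappa K)$.*
3. *If $\gamma_k\le R_0/Q$ and $B_k=B$ for all $k$, then $\mathbb P\{\min_{k\le K}(f(x_k)-f^*)>\varepsilon\}\ge0.9$.*

Part 1 covers the last iterate, an iterate with an independently sampled index, and stopping based on exact function values. For $B\le S^{1-a}$ and steps at most $R_0$, part 2 excludes any best-iterate bound that is polynomial in $1/\varepsilon$ and $\ln(1/\delta)$.

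*Key proof highlights.* Suppose the noise acts along a single direction. On average, normalization amplifies the part of the gradient orthogonal to that direction by a relative factor of about $\lambda=\ln(s/\|g\|)$. A suitable noise direction therefore brings the mean update within an angle $\mathcal O(\lambda^{-1/2})$ of being tangent to the level set.

We use this effect to carry the iterate along an elongated ellipsoid, from each axis to the next one, which is twice as long. Each transfer lowers $\ln(f-f^*)$ by $\mathcal O(\lambda^{-1/2})$. It also halves the gradient, which increases $\lambda$ and makes the next transfer cheaper. Hence $n$ transfers cost only $\sum_{j\le n}j^{-1/2}=\mathcal O(\sqrt n)$. A budget of order $\ln Q$ pays for $n\asymp\ln^2Q$ transfers and leaves the iterate at distance about $2^nR_0$. Appendix C encodes this route in one convex potential, whose convexity lets us treat steps of any length.

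We now combine the two theorems. Let $K^*(B)$ be the least $K$ for which some constant step size, with $B_k\equiv B$, gives $\min_{k\le K}(f(x_k)-f^*)\le\varepsilon$ with probability at least $2/3$. This guarantee must hold on every instance of Assumptions 1–4 with the given parameters, in every dimension.

**Theorem 3** (Batch-size threshold and oracle complexity). *Fix $L,R_0,\sigma>0$ and $\alpha\in(1,2]$, and let $\varepsilon\to0$. In parts 1 and 2, let $B=B(\varepsilon)\le S$ be even.*

1. *If $B\le S^{1-a}$ for a fixed $a>0$, then $K^*(B)=\exp(\Theta(\ln^2(1/\varepsilon)))$.*
2. *$K^*(B)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\ln(S/B)=\mathcal O(\sqrt{\ln(1/\varepsilon)})$.*
3. *Over all batch sizes, $\min_{B\ge1}B\,K^*(B)=\Omega(\kappa S/\ell_S^{\,q})$.*

*For $\alpha=2$, all three parts remain true, without the parity restriction, if $K^*$ is defined using Gaussian noise only.*

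Part 3 matches the $\tilde{\mathcal O}(\kappa S)$ upper bound of Chezhegov and Gorbunov (2026, Theorem 4). Thus symmetry removes neither the factor $\kappa$ nor the heavy-tail exponent $q$.

**Remark 2.** The noise direction in our instance is a discontinuous Borel function of the query point. The oracle satisfies Assumptions 3 and 4, but we do not represent it as the gradient of a smooth sample loss. We have not optimized the constants, and $Q_0$ is very large. The lower bounds do not cover momentum or averaged outputs.

**Table 1:** Worst-case iteration complexity with constant step and batch sizes, for fixed problem parameters and $\varepsilon\to0$. In the last three rows, $B\le S$ is even. CG denotes Chezhegov and Gorbunov (2026).

| Noise | Batch size | Iterations | Source |
|---|---|---|---|
| General | suitable $B\asymp S$ | $\tilde{\mathcal O}(\kappa)$ | CG, Theorem 4 |
| General | $B=o(S)$ | no horizon suffices | CG, Theorem 6 |
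| Symmetric | $\ln(S/B)=\mathcal O(\sqrt{\ln(1/\varepsilon)})$ | polynomial | Theorem 3 |
| Symmetric | $\ln(S/B)\gg\sqrt{\ln(1/\varepsilon)}$ | superpolynomial | Theorem 3 |
| Symmetric | $B\le S^{1-a}$ | $\exp(\Theta(\ln^2(1/\varepsilon)))$ | Theorem 3 |

## 5 Conclusion

On smooth convex problems, symmetric noise lets Normalized SGD converge with batches of size two, but its worst-case complexity is then quasi-polynomial. With constant steps, polynomial complexity permits shrinking the batch of Chezhegov and Gorbunov only by a factor $\exp(\mathcal O(\sqrt{\ln(1/\varepsilon)}))$, even for Gaussian noise. The cause is a drift that is almost tangent to the level sets and takes the iterates far from the solution.

Our results leave open the constant in the exponent, the complexity in a fixed dimension, and the effect of applying momentum after normalization.

## A Auxiliary facts and results

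Replace $f$ by $x\mapsto(f(x^*+R_0x)-f^*)/\varepsilon$ and divide the step sizes by $R_0$. Throughout the appendices we may then assume

$$x^*=0,\qquad f^*=0,\qquad R_0=\varepsilon=1,\qquad L=\kappa,\qquad \sigma=S^{1/q}.$$

We use the smoothness inequality $\|\nabla f(x)\|^2\le2\kappa f(x)$, the elementary bound

$$\|\hat v-\hat w\|\le\frac{2\|v-w\|}{\|w\|}\qquad(w\ne0),\tag{1}$$

and Hoeffding's lemma: if $|X|\le m$, then for all real $\theta$,

$$\mathbb Ee^{\theta X}\le\exp\big(\theta\,\mathbb EX+\theta^2m^2/2\big).\tag{2}$$

**Lemma 1** (Chezhegov and Gorbunov, 2026, Corollary 1). *Under Assumption 3, the average $\zeta$ of $B$ independent noise samples at a point satisfies $\mathbb E\|\zeta\|\le2\sigma B^{-1/q}$.*

The next lemma limits how far normalization can rotate the gradient.

**Lemma 2** (Angle bound). *Let $\zeta$ have a real, nonnegative characteristic function and satisfy $\mathbb E\|\zeta\|\le s$. For $g\ne0$, put $h=\mathbb E[\widehat{g+\zeta}]$. Let $J\ge1$ be an integer with $2^J\ge1+s/\|g\|$. Then*

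$$\text{(a)}\ \ \|h-\hat g\|\le\frac{2s}{\|g\|},\qquad \text{(b)}\ \ \langle h,g\rangle\ge\frac{\|g\|}{4\cdot2^{J}},\qquad \text{(c)}\ \ \|h\|\,\|g\|\le17\sqrt J\,\langle h,g\rangle.$$

*Proof.* Part (a) follows from (1). For the other parts, rescale so that $\|g\|=1$, and define

$$\Psi(v)=\mathbb E\|v+\zeta\|-\mathbb E\|\zeta\|.$$

This function is convex, $\Psi(0)=0$, and $h\in\partial\Psi(g)$. In particular, $\langle h,g\rangle\ge\Psi(g)$.

**Subadditivity.** By homogeneity and rotation invariance, there is $c_d>0$ with $\|v\|=c_d\int(1-\cos\langle t,v\rangle)\|t\|^{-d-1}dt$. Let $\varphi\ge0$ be the characteristic function of $\zeta$. Then

$$\Psi(v)=2c_d\int\sin^2\Big(\frac{\langle t,v\rangle}2\Big)\frac{\varphi(t)}{\|t\|^{d+1}}\,dt.$$

Since $|\sin|$ is subadditive, Minkowski's inequality shows that $\sqrt\Psi$ is subadditive. Hence $\Psi(mg)\le m^2\Psi(g)$ for every integer $m\ge1$.

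Jensen's inequality gives $\Psi(mg)\ge m-s$. Taking $m=\lfloor2s\rfloor+1$, we obtain

$$\Psi(g)\ge\frac1{2m}\ge\frac1{4(1+s)}\ge\frac{2^{-J}}4.\tag{3}$$

This proves (b).

**Small-ball probabilities.** The law of $\zeta$ is symmetric, so

$$\Psi(v)=\mathbb E\big[\tfrac12\|\zeta+v\|+\tfrac12\|\zeta-v\|-\|\zeta\|\big].$$

The average of $\|\zeta+v\|$ and $\|\zeta-v\|$ lies between $\max\{\|v\|,\|\zeta\|\}$ and $(\|v\|^2+\|\zeta\|^2)^{1/2}$. Therefore

$$\mathbb E(\|v\|-\|\zeta\|)_+\le\Psi(v)\le\mathbb E\min\Big\{\|v\|,\frac{\|v\|^2}{2\|\zeta\|}\Big\}.\tag{4}$$

For an integer $m\ge1$, the left inequality gives $m\,\mathbb P\{\|\zeta\|\le m\}\le\Psi(2mg)\le4m^2\Psi(g)$. Thus $\mathbb P\{\|\zeta\|\le m\}\le4m\Psi(g)$.

**Comparison of directions.** Let $v=\hat h/\sqrt J$. Split the right side of (4) over the ball $\|\zeta\|\le1$, the shells $2^{i-1}<\|\zeta\|\le2^i$ for $1\le i\le J$, and the remainder. Using (3),

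$$\Psi(v)\le4\Psi(g)+\sum_{i=1}^J\frac{4\cdot2^i\,\Psi(g)}{J\,2^i}+\frac{2^{-J}}2\le10\Psi(g).$$

Convexity and the subadditivity of $\sqrt\Psi$ now give

$$\frac{\|h\|}{\sqrt J}=\langle h,v\rangle\le\Psi(g+v)-\Psi(g)\le(2\sqrt{10}+10)\Psi(g)\le17\langle h,g\rangle.\qquad\square$$

Rank-one noise attains the order of rotation allowed by Lemma 2(c). We say that a unit vector $\nu$ *bisects* nonzero vectors $g$ and $w$ if $\nu\perp\hat g-\hat w$ and $\hat g+\hat w$ is a nonnegative multiple of $\nu$. In dimension at least two, such a vector exists and can be chosen as a Borel function of $(g,w)$.

**Lemma 3** (Rank-one noise). *Let $Z$ be standard $\beta$-stable with $\beta\in[1,2]$. Let $0<\|g\|\le s/4$, let $\nu$ be a unit vector not parallel to $g$, and let $u$ be the normalization of $g+sZ\nu$.*

*(a) We have $\|\mathbb Eu\|\le3\sqrt{\|g\|/s}$ and $\mathbb E\langle u,\nu\rangle^2\ge1-2\sqrt{\|g\|/s}$.*

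*(b) If $\nu$ bisects $g$ and $w$, and $\|\hat g-\hat w\|^2\ln(s/\|g\|)\ge40$, then*

$$\langle w,\mathbb Eu\rangle\le-\frac{\|w\|\,\|g\|}s.$$

*Proof.* The density of $Z$ is $p(z)=\pi^{-1}\int_0^\infty\cos(tz)e^{-t^\beta}dt$. We have

$$\int_0^\infty e^{-t^\beta}dt=\Gamma(1+1/\beta)\in[0.88,1],\qquad \int_0^\infty t^2e^{-t^\beta}dt=\frac{\Gamma(1+3/\beta)}3\le2.$$

Hence $p\le1/\pi$ everywhere, and $p(z)\ge(0.88-z^2)/\pi\ge1/5$ for $|z|\le1/2$.

Write $g=a\nu+g_\perp$ with $g_\perp\perp\nu$, and put $b=\|g_\perp\|>0$ and $Y=a+sZ$. Then

$$\mathbb Eu=m_1\nu+m_2g_\perp,\qquad m_1=\mathbb E\frac Y{\sqrt{Y^2+b^2}},\qquad m_2=\mathbb E\frac1{\sqrt{Y^2+b^2}}.$$

The function $y/\sqrt{y^2+b^2}$ has total variation $2$, and the density of $Y$ is at most $1/(\pi s)$. So $m_1$ is $(1/s)$-Lipschitz in $a$. It vanishes at $a=0$, which gives $|m_1|\le\|g\|/s$.

The part of $u$ orthogonal to $\nu$ satisfies

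$$\mathbb E\|u_\perp\|=bm_2\le\mathbb P\{|Y|\le\sqrt{bs}\}+\sqrt{b/s}\le2\sqrt{b/s}.$$

Together with $\|u_\perp\|^2\le\|u_\perp\|$, these bounds prove (a).

On $[-s/4,s/4]$, the density of $Y$ is at least $1/(5s)$. Hence

$$m_2\ge\frac2{5s}\operatorname{arcsinh}\frac s{4b}\ge\frac2{5s}\ln\frac s{2\|g\|}\ge\frac1{5s}\ln\frac s{\|g\|}.$$

If $\nu$ bisects $g$ and $w$, the parts of $\hat g$ and $\hat w$ orthogonal to $\nu$ are $(\hat g-\hat w)/2$ and $-(\hat g-\hat w)/2$. Therefore

$$\langle w,\mathbb Eu\rangle\le\frac{\|w\|\|g\|}s\Big(1-\frac{\|\hat g-\hat w\|^2}{20}\ln\frac s{\|g\|}\Big),$$

which proves (b). $\square$

## B Upper Bound

*Proof of Theorem 1.* A symmetric noise sample has a real characteristic function $\varphi$. The batch noise has characteristic function $\varphi(t/B)^B$. This is nonnegative for even $B$, and for every $B$ in the Gaussian case. By Lemma 1, we may apply Lemma 2 with $s=2\rho_B\ge2$.

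**Part 1: parameters and potential.** Set

$$\Lambda=\ln\big(12\min\{\kappa,\rho_B\}\big),\qquad J=\big\lceil4\cdot10^4(\Lambda^2+\ln\rho_B)\big\rceil,$$

$$a=\frac1{\ln(1+\kappa)}\le1,\qquad b=68\sqrt J,\qquad D=e^{3+b\Lambda}.$$

Since $b\Lambda\le0.34J$ and $3+\ln(3\rho_B)\le0.01J$, we have $1+sD\le2^J$.

Let $r(x)=\sqrt{1+\|x\|^2}$ and $F(x)=1+f(x)$, and define

$$\Phi=\ln r+b\ln\min\{F,4sr\}+a\ln F.$$

Then $\Phi\ge\ln r\ge0$. Since $r(x_0)=\sqrt2$ and $F(x_0)\le1+\kappa/2$, we also have $\Phi(x_0)\le2+b\Lambda=\ln D-1$.

**Part 2: one step.** Fix $x$ with $f(x)>1$ and $r(x)\le D$. Let $g=\nabla f(x)$, let $u$ be the normalized batch gradient, and put $h=\mathbb Eu$. Convexity gives

$$\|g\|\ge\frac{f(x)}r\ge\max\Big\{\frac1D,\frac F{2r}\Big\}.$$

So Lemma 2 applies with our $J$, and its part (b) yields

$$p:=\frac{\langle h,g\rangle}F\ge\frac{2^{-J}}{8D}\ge p_0:=\frac{4^{-J}}8.$$

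Put $(c_1,c_2)=(1+b,a)$ if $F\ge4sr$ at $x$, and $(c_1,c_2)=(1,b+a)$ otherwise. Bound the minimum in $\Phi$ by the branch that is active at $x$. Smoothness and $\ln(1+t)\le t$ then give

$$\Phi(x-\gamma u)-\Phi(x)\le-\gamma\langle u,w\rangle+\frac{\gamma^2}2(c_1+c_2\kappa),\qquad w=\frac{c_1x}{r^2}+\frac{c_2g}F.\tag{5}$$

We claim that $\langle h,w\rangle\ge c_2p/2$. If $F\ge4sr$, then $f(x)\ge2sr$, and Lemma 2(a) gives

$$\langle h,x\rangle\ge\frac{f(x)-2sr}{\|g\|}\ge0.$$

Otherwise $c_1=1$, and Lemma 2(c) gives

$$\frac{|\langle h,x\rangle|}{r^2}\le\frac{17\sqrt J\,\langle h,g\rangle}{r\|g\|}\le34\sqrt J\,p\le\frac{c_2p}2.$$

The claim follows in both cases.

We have $c_1,c_2\le2b$ and $c_2\kappa\ge1$. Also $\|g\|^2/F^2\le\kappa/2$. Consequently,

$$c_1+c_2\kappa\le3bc_2\kappa,\qquad \|w\|^2\le2c_1^2+c_2^2\kappa\le9b^2c_2\kappa.$$

Choose $\theta=\ln(e/\delta)$ and $\gamma=p_0/(20\theta b^2\kappa)$. By (2) and (5),

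$$\frac1\theta\ln\mathbb E\,e^{\theta(\Phi(x-\gamma u)-\Phi(x))}\le-\gamma c_2\Big(\frac{p_0}2-5\theta b^2\kappa\gamma\Big)\le-\frac{\gamma ap_0}4.\tag{6}$$

**Part 3: stopping.** Let $K=\lceil4\ln D/(\gamma ap_0)\rceil$. Let $T$ be the first $k$ at which $f(x_k)\le1$, or $r(x_k)>D$, or $k=K$. By (6), the process

$$\exp\big(\theta(\Phi(x_k)+k\gamma ap_0/4)\big),$$

stopped at $T$, is a supermartingale. If no iterate up to time $K$ is accurate, then $r(x_T)>D$ or $T=K$. In either case,

$$\Phi(x_T)+T\gamma ap_0/4\ge\ln D\ge\Phi(x_0)+1.$$

By Markov's inequality, this has probability at most $e^{-\theta}\le\delta$.

Finally, $K=\mathcal O(\theta\kappa\ln\kappa\cdot J^216^J)$ and $J=\mathcal O(1+\ln\rho_B+\ln^2\min\{\kappa,\rho_B\})$. This gives the stated horizon. $\square$

## C Negative Results and Lower Bounds

### C.1 The hard instance

**Parameters.** Given $Q$ as in Theorem 2, set

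$$G=\frac{\sqrt Q}3,\qquad n=\Big\lfloor\Big(\frac{\ln G}{1300}\Big)^2\Big\rfloor,\qquad \tau=\frac G\kappa\le\frac1G,\qquad \mu=\frac{2^{-n}}G,\qquad K_*=\kappa2^n.$$

Choose $Q_0$ so large that, for all $Q\ge Q_0$,

$$\ln(G/2)\ge1440,\qquad 12\sqrt{n+1}\le G^{1/8},\qquad 2^n\ge G^8.\tag{7}$$

Then $n+2\le\ln^2Q$, and $K_*\ge\kappa\exp(c\ln^2Q)$ for an absolute $c>0$.

**Function.** Write $x=(v,z)\in\mathbb R^{n+1}\times\mathbb R$, and let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$. Put $A=\operatorname{diag}(1,2^{-1},\dots,2^{-n})$ and

$$f(v,z)=H(\|Av\|)+H(|z|),\qquad H(r)=\begin{cases}\kappa r^2/2,&r\le\tau,\\ Gr-G\tau/2,&r>\tau.\end{cases}$$

The gradient of $y\mapsto H(\|y\|)$ is the projection of $\kappa y$ onto the ball of radius $G$. Thus $f$ is convex and $\kappa$-smooth, and $\|\nabla f\|\le\sqrt2G$. Its unique minimizer is $0$. We start at $x_0=(\mathbf e_0,0)$.

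**Potential.** Let $\eta_j=\min\{1,48/\sqrt{j+1}\}$. We join $\mathbf e_0,\dots,\mathbf e_n$ by quarter circles and attach an increasing weight to the resulting curve. For $t=j\pi/2+\phi$, with $0\le j<n$ and $\phi\in[0,\pi/2]$, define

$$\omega(t)=\cos\phi\;\mathbf e_j+\sin\phi\;\mathbf e_{j+1},\qquad m(t)=\exp\Big(\frac\pi2\sum_{i<j}\eta_i+\eta_j\phi\Big).$$

The largest weight satisfies $M:=m(n\pi/2)\le e^{48\pi\sqrt n}\le G^{1/8}$. With $|Av|$ denoting the coordinatewise absolute value, put

$$W(v)=\max_{0\le t\le n\pi/2}m(t)\,\langle\omega(t),|Av|\rangle,\qquad \chi(z)=\sqrt{\tau^2+z^2}-\tau,$$

$$V(v,z)=W(v)+\mu\chi(z).$$

The function $V$ is convex and nonnegative, and

$$\frac{\|Av\|}{\sqrt{n+1}}\le\|Av\|_\infty\le W(v)\le M\|Av\|.\tag{8}$$

In particular, $V(x_0)\ge1$. Since $f\ge G(\|Av\|+|z|)-1$, we also get

$$f\ge G^{7/8}V-1.\tag{9}$$

**Noise direction.** Fix $x=(v,z)\ne0$ and let $g=\nabla f(x)\ne0$. Both $f$ and $V$ are invariant under sign changes of coordinates. We therefore give the definitions and estimates for $v\ge0$, and extend them by reflecting the negative coordinates.

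Let $t$ be the smallest maximizer in the definition of $W(v)$. Put $j=\lfloor2t/\pi\rfloor\in\{0,\dots,n\}$ and

$$w_0=\big(m(t)A\omega(t),\,0\big),\qquad w=w_0+\big(0,\,\mu\chi'(z)\big).$$

Then $w$ is a subgradient of $V$ at $x$. The support of $\omega(t)$ lies in $\{j,j+1\}$, so

$$2^{-n}\le\|w_0\|\le\|w\|\le2M2^{-j}.\tag{10}$$

Call $x$ *terminal* if $j=n$ and $\|\hat g-\hat w_0\|\le1$, and *regular* otherwise. At a regular point, let $\nu(x)$ bisect $g$ and $w$. At a terminal point, and at $0$, let $\nu(x)$ be the unit vector of the $z$-axis. The smallest maximizer is lower semicontinuous in $v$, so $\nu$ is Borel.

### C.2 One-step estimates

We first show that, outside the terminal set, the gradient is never too closely aligned with $w$.

**Lemma 4.** *Let $x$ be regular and $s\ge G^2$. Then $\|\hat g-\hat w\|^2\ln(s/\|g\|)\ge40$. If also $V(x)\ge1/2$, then $\|g\|\ge24\|w\|$.*

*Proof.* **Part 1: alignment forces a small gradient.** The gradient $\nabla_vf$ is $A$ times a vector of norm at most $G$. Given the support of $w_0$, this implies $\langle g,\hat w_0\rangle\le G2^{-j}$. If $\|\hat g-\hat w_0\|\le1$, then $\langle\hat g,\hat w_0\rangle\ge1/2$. Hence at every $x\ne0$, regular or terminal,

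$$\|\hat g-\hat w_0\|\le1\quad\Longrightarrow\quad\|g\|\le2G2^{-j}.\tag{11}$$

**Part 2: an angle remains when $j<n$.** At the maximizer $t$, the right derivative of $m(t)\langle\omega(t),Av\rangle$ is nonpositive. Let $\omega'$ denote the right derivative and put $y=\omega'(t)+\eta_j\omega(t)$. This vector is supported in $\{j,j+1\}$ and satisfies

$$\langle y,Av\rangle\le0,\qquad \langle y,\omega(t)\rangle=\eta_j,\qquad \|y\|\le\sqrt2.$$

Test both directions against $\tilde y=(A^{-1}y,0)$. Since $\nabla_vf$ is a nonnegative multiple of $A^2v$,

$$\langle\tilde y,\hat g\rangle\le0,\qquad \langle\tilde y,\hat w_0\rangle=\frac{\eta_j}{\|A\omega(t)\|}\ge2^j\eta_j,\qquad \|\tilde y\|\le2^{j+1}\sqrt2.$$

It follows that $\|\hat g-\hat w_0\|\ge\eta_j/3$.

**Part 3: the first claim.** By (1), (7) and (10), $\|\hat w-\hat w_0\|\le2/G\le\eta_j/6$.

If $\|\hat g-\hat w_0\|>1$, then $\|\hat g-\hat w\|\ge5/6$ and $s/\|g\|\ge G/2$. The claim follows from (7).

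Otherwise, regularity implies $j<n$. Parts 1 and 2 give

$$\|\hat g-\hat w\|^2\ln\frac s{\|g\|}\ge\frac{\eta_j^2}{36}\ln(G2^{j-1}).$$

If $\eta_j=1$, the right side is at least $40$ by (7). If $\eta_j<1$, it is at least $\frac{64}{j+1}\ln 2^{j+1}>40$.

**Part 4: the second claim.** If $|z|\ge\tau$, then $\|g\|\ge G\ge48M\ge24\|w\|$.

Otherwise $\mu\chi(z)\le1/4$, so $W(v)\ge1/4$ and $\|Av\|\ge1/(4M)\ge\tau$. Thus $\nabla_vf=GA^2v/\|Av\|$. Keeping only the coordinates in the support of $\omega(t)$, and using (7), (8) and (10), we obtain

$$\|g\|\ge G2^{-j-1}\frac{\langle\omega(t),Av\rangle}{\|Av\|}\ge\frac{G2^{-j-1}}{M\sqrt{n+1}}\ge\frac{G\,\|w\|}{4M^2\sqrt{n+1}}\ge24\|w\|.\qquad\square$$

The next lemma says that no step, whatever its length, lowers $V$ appreciably in expectation.

**Lemma 5.** *Let $Z$ be standard $\beta$-stable with $\beta\in[1,2]$. For $s\ge G^2$ and $\gamma\ge0$, let $u$ be the normalization of $\nabla f(x)+sZ\nu(x)$, and put $x^+=x-\gamma u$. Then*

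$$\mathbb EV(x^+)\ge V(x)-\frac1{4K_*}.\tag{12}$$

*If $V(x)\ge1/2$ and $\gamma s\le1$, then also*

$$\mathbb Ee^{-12V(x^+)}\le e^{-12V(x)+3/K_*}.\tag{13}$$

*Proof.* The case $x=0$ is immediate. For $x\ne0$, we construct a random variable $X$ with

$$V(x^+)-V(x)\ge X,\qquad |X|\le2\gamma\|w\|,\qquad \mathbb EX\ge-\frac1{4K_*}.$$

This gives (12). Under the additional hypotheses, we show that

$$\mathbb EX\ge24\gamma^2\|w\|^2-\frac1{4K_*}.\tag{14}$$

Then (13) follows from (2) with $\theta=-12$. Note that $\|g\|\le\sqrt2G\le s/4$, as Lemma 3 requires.

**Regular points.** Take $X=-\gamma\langle w,u\rangle$, which is a lower bound on the increment by convexity of $V$. Lemmas 3(b) and 4 give

$$\mathbb EX\ge\frac{\gamma\|w\|\|g\|}s\ge0.$$

If $V(x)\ge1/2$ and $1/s\ge\gamma$, the middle expression is at least $24\gamma^2\|w\|^2$.

**Terminal points.** By (11), $\|g\|\le2G2^{-n}<G$. Hence $|z|<\tau$ and $\|g\|/s\le2^{-n}\le G^{-8}$. Also $\langle g,w_0\rangle>0$, so $g$ is not parallel to the $z$-axis. Lemma 3(a) gives

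$$\|\mathbb Eu\|\le3G^{-4},\qquad \mathbb Eu_z^2\ge\tfrac12,$$

where $u_z$ is the last coordinate of $u$. By (10), $\mu\le\|w\|\le G^2\mu$. Therefore

$$|\langle w,\mathbb Eu\rangle|\le\frac\mu{96},\qquad 24\|w\|^2\le\frac\mu{96}.\tag{15}$$

On $[-2\tau,2\tau]$ we have $\chi''\ge1/(12\tau)$. Taylor's formula for $|r|\le\tau$, and convexity for $|r|>\tau$, give

$$\chi(z+r)-\chi(z)-\chi'(z)r\ge\frac1{24}\min\Big\{\frac{r^2}\tau,|r|\Big\}.$$

Put $\psi=\min\{\gamma^2/\tau,\gamma\}$ and take

$$X=-\gamma\langle w,u\rangle+\frac{\mu\psi}{24}u_z^2.$$

The last inequality and the convexity of $W$ show that $X\le V(x^+)-V(x)$. Also $|X|\le2\gamma\|w\|$. Using (15), $\gamma\le\psi+\tau$ and $\mu\tau=1/K_*$, we get

$$\mathbb EX\ge\frac{\mu\psi}{48}-\frac{\mu\gamma}{96}\ge\frac{\mu\psi}{96}-\frac1{96K_*}.$$

If $\gamma s\le1$, then $\gamma\le1$ and so $\psi\ge\gamma^2$. The second bound in (15) now gives (14). $\square$

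### C.3 Proof of Theorem 2

**Stochastic oracle.** Let $\beta=\min\{2,\alpha+1/\ell_B\}$. Each query at $x$ returns

$$\nabla f(x)+\varsigma Z\,\nu(x),\qquad \varsigma=G^2B^{1-1/\beta},$$

with a fresh standard $\beta$-stable $Z$. This noise is symmetric and has mean zero.

If $\beta=2$, then $\mathbb E|Z|^\alpha\le2$. Otherwise $\beta-\alpha=1/\ell_B$, and the moment formula for symmetric stable laws (Sato, 1999, Section 25) gives

$$\mathbb E|Z|^\alpha=\frac{2^\alpha\,\Gamma(\frac{1+\alpha}2)\,\Gamma(1-\frac\alpha\beta)}{\sqrt\pi\,\Gamma(1-\frac\alpha2)}\le\frac8{\pi(\beta-\alpha)}\le3\ell_B.$$

In all cases $B^{1/\alpha-1/\beta}\le e$. Since $G^2\le\rho_B/(9\ell_B)$ and $\rho_BB^{1/q}=\sigma$, it follows that $\varsigma\le\sigma/(3\ell_B)$. Thus $\mathbb E|\varsigma Z|^\alpha\le\sigma^\alpha$, and Assumption 3 holds.

By stability, conditionally on the past, the noise in batch $k$ has the law of $s_kZ\nu(x_k)$, where

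$$s_k=G^2(B/B_k)^{1-1/\beta}\ge G^2.$$

So Lemma 5 applies at every iteration of every predictable rule. Recall that $K\le K_*$.

**Part 1.** Apply (12) successively to the process stopped at $T$. All variables are nonnegative, so infinite expectations cause no difficulty. We obtain

$$\mathbb EV(x_T)\ge1-\frac K{4K_*}\ge\frac34.$$

By (9), $\mathbb Ef(x_T)\ge2$.

**Part 2.** Let $T$ be the first $k\le K$ with $f(x_k)\le1$, or $K$ if there is none. Let $P$ be the probability that there is none. Since $\gamma_k\le1$, we always have $f(x_T)\le\sqrt2G(1+K)\le3GK$. Part 1 gives

$$2\le\mathbb Ef(x_T)\le1+3GKP.$$

As $3G=\sqrt Q\le\kappa$, we conclude that $P\ge1/(\kappa K)$.

**Part 3.** Here $s_k=Q/9$, so $\gamma_ks_k\le1$. Let $T$ be the first $k\le K$ with $V(x_k)<1/2$, or $K$ if there is none. Iterating (13) gives $\mathbb Ee^{-12V(x_T)}\le e^{-9}$. Hence

$$\mathbb P\{V(x_T)<1/2\}\le e^{-3}<0.1.$$

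On the complementary event, $V(x_k)\ge1/2$ for all $k\le K$. By (9), all these iterates have $f(x_k)>1$. $\square$

### C.4 Proof of Theorem 3

We use the following noiseless result of Chezhegov and Gorbunov (2026, proof of Theorem 15, inequalities (30) and (31)). Let $\kappa\ge64$. Suppose that Normalized GD with constant step $\gamma$ finds an $\varepsilon$-accurate iterate within $K$ steps on every convex $L$-smooth problem with initial distance $R_0$. Then $\gamma\le R_0\sqrt{8/\kappa}$ and $K\ge\kappa/64$.

The exact oracle satisfies our assumptions and is a degenerate Gaussian oracle. So these restrictions apply to every pair $(\gamma,K)$ admitted in the definition of $K^*(B)$.

Put $Q_B=\min\{\rho_B/\ell_B,\sqrt{\kappa/8}\}$. Every admitted step satisfies $\gamma\le R_0/Q_B$. If $Q_B\ge Q_0$, apply part 3 of Theorem 2 with $Q=Q_B$. Otherwise use $K\ge\kappa/64$. With $\ln_+=\max\{\ln,0\}$ and an absolute $c'>0$, we obtain, for every $B\ge1$,

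$$K^*(B)\ge c'\kappa\exp(c\ln_+^2Q_B).\tag{16}$$

As $\varepsilon\to0$, both $\ln\kappa$ and $\ln S$ have order $\ln(1/\varepsilon)$. For $B\le S$, we also have $\ln\ell_B=\mathcal O(\ln\ln(1/\varepsilon))$.

**Part 1.** If $B\le S^{1-a}$, then $\ln Q_B=\Omega(\ln(1/\varepsilon))$. The lower bound follows from (16), and the upper bound from Theorem 1 with $\delta=1/3$.

**Part 2.** Recall that $\ln(S/B)=q\ln\rho_B$. If this is $\mathcal O(\sqrt{\ln(1/\varepsilon)})$, Theorem 1 gives a polynomial bound.

Conversely, a polynomial bound and (16) force $\ln_+Q_B=\mathcal O(\sqrt{\ln(1/\varepsilon)})$. For small $\varepsilon$, the minimum defining $Q_B$ is then $\rho_B/\ell_B$. Hence $\ln\rho_B=\mathcal O(\sqrt{\ln(1/\varepsilon)})$.

**Part 3.** If $B\ge S$, then $BK^*(B)\ge\kappa S/64$. If $B<S$ and $Q_B=\sqrt{\kappa/8}$, the right side of (16) exceeds $\kappa S$ for small $\varepsilon$. In the remaining case, $B=S/(\ell_BQ_B)^q$ and $\ell_B\le\ell_S$, so

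$$BK^*(B)\ge\frac{c'\kappa S}{\ell_S^{\,q}}\,\inf_{t>0}t^{-q}e^{c\ln_+^2t}=c'e^{-q^2/(4c)}\,\frac{\kappa S}{\ell_S^{\,q}}.$$

For $\alpha=2$, all instances used above have Gaussian noise, and Theorem 1 holds for Gaussian noise with batches of either parity. This proves the last assertion of the theorem. $\square$
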